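# HOW FAR CAN THE TWO-MIXTURE ASSUMPTION BE RELAXED BEFORE THE MINIMUM VOLUME ENCLOSING SIMPLEX FAILS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In noiseless hyperspectral unmixing, the minimum volume enclosing simplex (MVES) is known to identify $N\ge4$ linearly independent endmembers if, within every pair of endmembers, each one dominates some pixel made from that pair alone. We study the order-$k$ version of this assumption: within every set of $k$ endmembers, each one has abundance above $1/2$ in some pixel made from that set alone. For every $k\ge2$, we prove that this guarantees exact and unique identification when $N\ge2k+1$, and we construct counterexamples whenever $k\le N\le2k-1$. We also prove the guarantee at $N=2k$ for $k\ge2600$. The threshold is therefore exactly $2k$ for all but finitely many $k$, and at most one larger for the rest. The standard sufficiently scattered condition reaches only $N\ge2k-2+\sqrt N$.

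***Index Terms*—** Hyperspectral unmixing, minimum volume enclosing simplex, identifiability, determinant inequalities

## 1. INTRODUCTION

Blind hyperspectral unmixing recovers the spectra of the materials in a scene, called endmembers, from pixels in which they are mixed. Craig's MVES criterion [2] estimates them by the vertices of a smallest simplex containing the data. It is exact when each endmember has a pure pixel [3], and it often remains exact without pure pixels.

Ma, Lin, Li and Chi [1] gave a simple condition under which this happens. They replaced pure pixels by two-endmember pixels, and found that for $N\ge4$ the mixing proportions do not matter, provided that the designated endmember holds the majority. For $N=3$ their guarantee needs a larger share. Their proof passes through the uniform pixel purity condition of [4], which is equivalent to the sufficiently scattered condition (SSC) of [5, 6]; see [7, Sec. 2]. The SSC remains the standard guarantee for the MVES, and the recent noise analysis in [7] uses a strengthened form of it. The face-based guarantees in [8, 9] concern other identification criteria.

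Pure pixels and two-endmember pixels are the first two levels of a hierarchy, which suggests the following question.

*Suppose that the informative pixels may mix $k$ endmembers, with one of them still holding the majority. How large can $k$ be before the MVES may return a wrong answer?*

We show that the limit is $N/2$. The answer is exact except when $N=2k$ and $3\le k<2600$, which we leave open. In particular, the exceptional case $N=3$ of [1] is the first member of an infinite family $N=2k-1$.

The usual tools give neither side of this threshold. Near it the SSC can fail, while the counterexamples at $N=2k-1$ pass the classical facet-centroid test for minimality [10]. Our positive results come from a determinant inequality that treats the bounded part and the peaks of each row separately.

We write $[N]=\{1,\dots,N\}$. The vectors $\mathbf e_i$, $\mathbf 1$ and $\mathbf 1_R$ are the $i$th unit vector, the all-one vector and the indicator of $R\subseteq[N]$. Vector inequalities are entrywise, $\|\cdot\|$ is the Euclidean norm, and $0^0=1$.

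## 2. PROBLEM STATEMENT AND BACKGROUND

We use the noiseless model of [1],
$$\mathbf x_n=\mathbf A\mathbf s_n,\qquad n=1,\dots,L.$$
The endmember matrix $\mathbf A=[\mathbf a_1,\dots,\mathbf a_N]$ has full column rank, and $N$ is known. The abundance vectors lie in the unit simplex $\mathcal T_e=\operatorname{conv}\{\mathbf e_1,\dots,\mathbf e_N\}$ and span $\mathbb R^N$.

An MVES is an $(N-1)$-dimensional simplex of least volume containing all the pixels. *Perfect identifiability* means that $\operatorname{conv}\{\mathbf a_1,\dots,\mathbf a_N\}$ is the only MVES. The result that we extend is the following.

**Assumption 1 (two-mixture assumption).** For all $i\ne j$, some pixel has abundance vector
$$\alpha_{ij}\mathbf e_i+(1-\alpha_{ij})\mathbf e_j,\qquad \tfrac12<\alpha_{ij}\le1. \tag{1}$$

**Fact 1 ([1, Claim 1]).** *Assumption 1 implies perfect identifiability if $N\ge4$, or if $N=3$ and every $\alpha_{ij}>2/3$.*

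To compare with the SSC, define the convex cone
$$\mathcal K=\{\mathbf y\in\mathbb R^N\mid \mathbf y^T\mathbf s_n\ge0,\ n=1,\dots,L\}.$$
The SSC, and hence the purity condition in [1, Theorem 1], requires that
$$\mathbf 1^T\mathbf y\ge\|\mathbf y\|\quad\text{for all }\mathbf y\in\mathcal K; \tag{2}$$
see [7, Sec. 2].

## 3. THE MAIN RESULT

Fix an integer $k$ with $2\le k\le N$.

**Assumption 2 (order-$k$ assumption).** For every $J\subseteq[N]$ with $|J|=k$ and every $i\in J$, some abundance vector vanishes outside $J$ and has $i$th entry greater than $1/2$.

For $k=2$ this is Assumption 1, and $k=1$ would give the pure-pixel assumption. It becomes weaker as $k$ grows. One pixel may serve many sets $J$, the minority abundances are arbitrary, and the data may contain any other pixels.

**Claim 1.** *Consider the noiseless model of Section 2, with $2\le k\le N$.*

1. *If $N\ge2k+1$, then Assumption 2 implies perfect identifiability.*
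2. *If $N=2k$ and $k\ge2600$, then Assumption 2 implies perfect identifiability.*
3. *If $N\le2k-1$, then there are data satisfying Assumption 2 for which the true simplex is not an MVES.*

Let us discuss three implications. First, the least number of endmembers from which the order-$k$ assumption suffices is always $2k$ or $2k+1$. It equals $2k$ for $k=2$, by Fact 1, and for all $k\ge2600$.

Second, Claim 1 cannot be obtained by verifying the SSC.

**Proposition 1.** *If $k\ge2$ and $2k\le N<2k-2+\sqrt N$, then some data without pure pixels satisfy Assumption 2 and violate (2).*

The smallest case in this range that Claim 1 covers is $k=5$, $N=11$.

Third, nearly half of the pixels in Assumption 1 can be missing. Suppose that $N\ge5$ and that each $i$ has a pixel of the form (1) for at least $(N+3)/2$ partners $j$, chosen arbitrarily. With $k=\lfloor(N-1)/2\rfloor$, each $i$ misses at most $k-2$ partners. Assumption 2 therefore holds, and part 1 gives perfect identifiability. The first example in Section 4 shows that $\lfloor N/2\rfloor$ partners do not suffice.

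## 4. PROOF OF THE MAIN RESULT

The map $\mathbf A$ scales all volumes in the hyperplane $\mathbf 1^T\mathbf s=1$ by the same factor, so we may take $\mathbf A=\mathbf I$ (cf. [1, Proposition 1]). As in [3, 6], we describe a simplex in this hyperplane through an inverse matrix. If $\mathbf Q$ is the inverse of its vertex matrix, then its volume is $\operatorname{vol}(\mathcal T_e)/|\det\mathbf Q|$. The enclosing simplices correspond exactly to the invertible matrices $\mathbf Q=(q_{ij})$ whose rows satisfy
$$\mathbf y_1,\dots,\mathbf y_N\in\mathcal K,\qquad \sum_i\mathbf y_i=\mathbf 1. \tag{3}$$
For parts 1 and 2, we must show that (3) and $|\det\mathbf Q|\ge1$ force $\mathbf Q$ to be a permutation matrix.

### Step 1: Consequences of the assumption

**Lemma 1.** *Under Assumption 2, if $\mathbf y\in\mathcal K$ has smallest entry $-t<0$, then at least $N-k+1$ entries of $\mathbf y$ exceed $t$.*

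*Proof.* Otherwise there is a set $J$ of $k$ coordinates on which $\mathbf y$ is at most $t$, containing a coordinate $i$ where it equals $-t$. The pixel $\mathbf s$ given by Assumption 2 for $(J,i)$ then satisfies $\mathbf y^T\mathbf s\le-ts_i+t(1-s_i)<0$, a contradiction. ∎

**Lemma 2.** *Under Assumption 2 with $N\ge2k-1$, every matrix satisfying (3) obeys*
$$\sum_i\max(0,-q_{ij})\le1,\qquad \sum_i|q_{ij}-q_{il}|\le4\qquad\text{for all }j,l. \tag{4}$$

*Proof.* For $I\subseteq[N]$, put $\mathbf z=\sum_{i\in I}\mathbf y_i$. Both $\mathbf z$ and $\mathbf 1-\mathbf z$ lie in $\mathcal K$. Let
$$t=\max(0,-\min_jz_j),\qquad t'=\max(0,\max_jz_j-1).$$
By Lemma 1, more than $N/2$ coordinates have $z_j\ge t$, and more than $N/2$ have $1-z_j\ge t'$. (These statements are trivial when $t$ or $t'$ is zero.) Some coordinate has both properties, so $t+t'\le1$. Hence $z_j\ge-1$ and $z_j-z_l\le2$ for all $j,l$.

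Taking $I=\{i\mid q_{ij}<0\}$ gives the first bound. Taking $I=\{i\mid q_{ij}>q_{il}\}$ gives the second, because the two columns have equal sums. ∎

We now split each row into a bounded part and a nonnegative remainder:
$$t_i=\max(0,-\min_jq_{ij}),\qquad \mathbf f_i=\min(\mathbf y_i,t_i\mathbf 1),\qquad \mathbf d_i=\mathbf y_i-\mathbf f_i\ge\mathbf 0.$$
The minimum defining $\mathbf f_i$ is entrywise, so all entries of $\mathbf f_i$ lie in $[-t_i,t_i]$. Put
$$\tau=\sum_it_i,\qquad \mu=\sum_i\mathbf 1^T\mathbf f_i,\qquad c=N-2k+2.$$
Then $\sum_i\mathbf 1^T\mathbf d_i=N-\mu\ge0$. By Lemma 1, $\mu<N$ whenever $\tau>0$.

At least $N-k+1=(N+c)/2$ entries of $\mathbf f_i$ equal $t_i$. The others are at least $-t_i$, and by (4) the negative entries of all the rows sum to at least $-N$. Thus, for $N\ge2k-1$,
$$\mu\ge c\tau,\qquad \mu\ge\frac{N+c}{2}\,\tau-N. \tag{5}$$

### Step 2: A determinant inequality

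Define
$$\Phi_N(\tau,\mu)=\sum_{r=0}^N\binom Nr r^{r/2}\Big(\frac\tau N\Big)^r\Big(1-\frac\mu N\Big)^{N-r},\qquad G(\tau)=\sum_{r=0}^\infty\frac{r^{r/2}\tau^r}{r!}.$$

**Theorem 1.** *Suppose that an $N\times N$ matrix $\mathbf Q$ has rows $\mathbf d_i+\mathbf f_i$, where $\mathbf d_i\ge\mathbf 0$ and $\|\mathbf f_i\|_\infty\le t_i$. If $\sum_it_i=\tau$ and $\sum_i\mathbf 1^T\mathbf d_i=N-\mu$, then*
$$|\det\mathbf Q|\le\Phi_N(\tau,\mu).$$

The proof begins with Fredholm's device of expanding in minors and applying Hadamard's inequality [11]. It also uses a known fact about stable laws [12, Proposition 1.2.12]: a totally skewed $1$-stable random variable $X$ of scale $\pi/2$ satisfies $\mathbb Ee^{-sX}=s^s$ for $s\ge0$. Consequently, $Z=\sqrt2\,e^{-X/2}$ is positive and has moments $\mathbb EZ^r=r^{r/2}$. It follows that
$$\Phi_N(\tau,\mu)=\mathbb E\Big(1+\frac{Z\tau-\mu}{N}\Big)^N,\qquad G(\tau)=\mathbb Ee^{Z\tau}. \tag{6}$$

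*Proof of Theorem 1.* Let $\delta_i=\mathbf 1^T\mathbf d_i$. Write each $\mathbf d_i$ as a nonnegative combination of unit vectors, and expand the determinant by multilinearity in the rows.

Consider a determinant in which the rows indexed by a set $I$ of size $r$ are the $\mathbf f_i$, and the others are unit vectors. It is either zero or, up to sign, an $r\times r$ minor of those $\mathbf f_i$. By Hadamard's inequality, its absolute value is at most $r^{r/2}\prod_{i\in I}t_i$. Therefore
$$|\det\mathbf Q|\le\sum_{I\subseteq[N]}|I|^{|I|/2}\prod_{i\in I}t_i\prod_{i\notin I}\delta_i=\mathbb E\prod_{i=1}^N(\delta_i+Zt_i).$$
The arithmetic–geometric mean inequality and (6) finish the proof. ∎

On the region $\tau\ge0$, $\mu\le N$, formula (6) shows that $\Phi_N$ is convex, and that
$$\Phi_N(\tau,\mu)\le\Phi_{N'}(\tau,\mu)\le e^{-\mu}G(\tau)\qquad\text{for }N'\ge N. \tag{7}$$
On the same region, $r^{r/2}\le N^{r/2}$ gives
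$$\Phi_N(\tau,\mu)\le\Big(1+\frac{\sqrt N\tau-\mu}{N}\Big)^N. \tag{8}$$
The term $r=1$ makes (8) strict when $\tau>0$ and $\mu<N$.

Now let $N\ge2k$, and suppose that $\mathbf Q$ satisfies (3) with $|\det\mathbf Q|\ge1$. If $\tau=0$, its columns lie in $\mathcal T_e$. Hadamard's inequality then forces them to be distinct unit vectors, so $\mathbf Q$ is a permutation matrix.

In Steps 3 and 4 we assume $\tau>0$ and derive a contradiction. Theorem 1 and the strict form of (8) already give
$$\mu<\sqrt N\,\tau. \tag{9}$$
Together with (5), this implies $N>c^2$.

### Step 3: Proof of part 1

Here $c\ge3$. By (5) and (9), the point $(\tau,\mu)$ lies in the triangle with vertices
$$P_0=(0,0),\qquad P_1=\frac{2N}{N-c}\,(1,c),\qquad P_2=\frac{2N}{N+c-2\sqrt N}\,(1,\sqrt N),$$
and it does not lie on the side $P_0P_2$. The triangle is contained in the region $\mu\le N$, because $N\ge3c$ and $(\sqrt N-2)^2\ge4-c$.

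We have $\Phi_N(P_0)=1$, and $\Phi_N(P_2)\le1$ by (8). By convexity, it suffices to show that
$$\Phi_N(P_1)=\Big(\frac N{N-c}\Big)^N\Phi_N(2,3c)<1, \tag{10}$$
where the equality follows from (6).

If $c\ge4$, then $N\ge4c$. The first factor is at most $e^{cN/(N-c)}\le e^{4c/3}$, so (7) gives
$$\Phi_N(P_1)\le e^{-5c/3}G(2)<329\,e^{-20/3}<1.$$
The value of $G(2)$ and the other numerical constants are given in Section 5.

If $c=3$, then $N$ is odd and $N\ge11$. The first factor in (10) decreases with $N$, and the second is nondecreasing by (7). Three comparisons therefore cover all cases.

| Range | Bound on first factor | Bound on second factor | Product |
|---|---|---|---|
| $N=11$ | $(11/8)^{11}<33.3$ | $\Phi_{11}(2,9)<0.0275$ | $<0.92$ |
| $13\le N\le23$ | $(13/10)^{13}<30.3$ | $\Phi_{23}(2,9)<0.0323$ | $<0.98$ |
| $N\ge25$ | $(25/22)^{25}<24.5$ | $e^{-9}G(2)<0.0406$ | $<0.995$ |

Thus $|\det\mathbf Q|\le\Phi_N(\tau,\mu)<1$, a contradiction. ∎

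### Step 4: Proof of part 2

Here $c=2$. Theorem 1, (5) and (7) give
$$1\le|\det\mathbf Q|\le e^{-2\tau}G(\tau)=\mathbb Ee^{(Z-2)\tau}.$$
The right side is convex in $\tau$ and equals $1$ at zero. It is below $1$ at $\tau=6/5$, since $G(6/5)<10.4<e^{12/5}$. Hence
$$\tau>6/5. \tag{11}$$

The next theorem bounds $\tau$ from above. Its idea is that, apart from one peak in each row, the rows must be close on average to multiples of a single sign vector.

**Theorem 2.** *Suppose that Assumption 2 holds with $N=2k$, and that $\mathbf Q$ satisfies (3) with $|\det\mathbf Q|\ge1$. Then*
$$(N-12\sqrt N+4)\,\tau\le N.$$

*Proof.* We may assume $\tau>0$. By Lemma 1, each row can be written as
$$\mathbf y_i=t_i\mathbf v_i+\mathbf g_i,\qquad \mathbf v_i=\mathbf 1-2\cdot\mathbf 1_{R_i},\qquad |R_i|=k-1,\qquad \mathbf g_i\ge\mathbf 0.$$
When $t_i=0$, the set $R_i$ is arbitrary. Let $m_i$ be the largest entry of $\mathbf g_i$, attained at coordinate $p(i)$, and let $\rho_i$ be the sum of its other entries. Since $\mathbf 1^T\mathbf v_i=2$,
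$$\sum_i(m_i+\rho_i)=N-2\tau. \tag{12}$$

*The remainders have little mass away from their peaks.* We have
$$\|\mathbf g_i\|\le\sqrt{m_i(m_i+\rho_i)}\le m_i+\rho_i/2.$$
As in the SSC proofs [5, 6], Hadamard's inequality and the arithmetic–geometric mean inequality give $N\le\sum_i\|\mathbf y_i\|$. By (12), this sum is at most $\sqrt N\tau+N-2\tau-\frac12\sum_i\rho_i$. Hence
$$\sum_i\rho_i\le\beta\tau,\qquad\text{where }\beta=2\sqrt N-4. \tag{13}$$
After reordering the rows, we may assume that $t_1>0$ and $\rho_1\le\beta t_1$.

*The sign vectors are nearly parallel.* Fix $i$ with $t_i>0$, and consider
$$\mathbf z=\frac{\mathbf y_1}{t_1}+\frac{\mathbf y_i}{t_i}=\mathbf v_1+\mathbf v_i+\boldsymbol\eta\in\mathcal K,\qquad \boldsymbol\eta=\frac{\mathbf g_1}{t_1}+\frac{\mathbf g_i}{t_i}\ge\mathbf 0.$$
Put $E=\sum_j\min(\eta_j,2)$. Treating the coordinates $p(1)$ and $p(i)$ separately gives
$$E\le4+\beta+\rho_i/t_i.$$
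Let $a=|R_1\cap R_i|$ and $b=k-1-a$. We claim that
$$2\min(a,b)\le E. \tag{14}$$

This is clear if $a=0$. Otherwise, let $\theta$ be the least value of $\min(\eta_j,2)$ on $R_1\cap R_i$. If $\theta=2$, then $E\ge2a$ and we are done.

If $\theta<2$, then $\min_jz_j\le-(2-\theta)$. By Lemma 1, at least $k+1$ entries of $\mathbf z$ exceed $2-\theta$. Only $k+1-b$ coordinates lie outside $R_1\cup R_i$, so at least $b$ of these entries lie inside it. At each of them $\eta_j>2-\theta$. If such a coordinate also lies in $R_1\cap R_i$, then $\eta_j>4-\theta>2$, so it contributes $2=\theta+(2-\theta)$ to $E$. Thus $E\ge\theta a+(2-\theta)b$, which proves (14).

Now $\|\mathbf v_i-\mathbf v_1\|_1=4b$ and $\|\mathbf v_i+\mathbf v_1\|_1=4a+4$. By (14), one of these is at most $2E+4$. Change one positive entry of $\mathbf v_1$ to $-1$, obtaining a sign vector $\mathbf u$ with $k$ entries of each sign. For a suitable choice of sign,
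$$\mathbf y_i=\pm t_i\mathbf u+m_i\mathbf e_{p(i)}+\mathbf h_i,\qquad \|\mathbf h_i\|_1\le(2\beta+14)t_i+3\rho_i. \tag{15}$$
This also holds for rows with $t_i=0$.

*Columns of opposite sign are far apart.* Partition $[N]$ into $k$ pairs, each containing one positive and one negative coordinate of $\mathbf u$. Define
$$\Delta(\mathbf w)=\sum_{\text{pairs }\{j,l\}}|w_j-w_l|.$$
This is a seminorm, and $\Delta(\mathbf w)\le\|\mathbf w\|_1$. A single peak affects only one pair, so
$$\Delta(\pm t_i\mathbf u+m_i\mathbf e_{p(i)})\ge2(k-1)t_i+(m_i-2t_i)=m_i+(N-4)t_i.$$
With (15), this yields
$$\Delta(\mathbf y_i)\ge(m_i+\rho_i)+(N-2\beta-18)t_i-4\rho_i.$$
On the other hand, (4) gives $\sum_i\Delta(\mathbf y_i)\le4k=2N$. Summing over $i$ and using (12) and (13), we obtain
$$2N\ge N+(N-6\beta-20)\tau=N+(N-12\sqrt N+4)\tau.\qquad∎$$

If $k\ge2600$, then $\sqrt N>72$, so $N-12\sqrt N+4>5N/6$. Theorem 2 gives $\tau<6/5$, contradicting (11). This proves part 2. ∎

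### Step 5: Proofs of part 3 and Proposition 1

For a nonempty set $R\subseteq[N]$ with $|R|\le k-1$, and for $1/2<\alpha<1$, let
$$\mathcal E(R,\alpha)=\{\alpha\mathbf e_i+(1-\alpha)\mathbf e_j\mid i\ne j,\ \{i,j\}\not\subseteq R\}.$$
These pixels span $\mathbb R^N$, and none is pure. They satisfy Assumption 2, because no $k$-set is contained in $R$. Each has total abundance at most $\alpha$ on $R$, so
$$\mathbf w=\mathbf 1-\alpha^{-1}\mathbf 1_R\in\mathcal K.$$

*The case $N\le2k-2$.* Use $\mathcal E(R,\alpha)$ with $|R|=\lceil N/2\rceil$, and choose $l\notin R$. For $\alpha$ close to $1/2$,
$$\sum_{j\ne l}w_j=N-1-|R|/\alpha<0.$$
For small $\epsilon>0$, the matrix
$$\mathbf Q=\operatorname{diag}(\mathbf 1-\epsilon\mathbf w)+\epsilon\,\mathbf e_l\mathbf w^T$$
satisfies (3) and has determinant $\prod_{j\ne l}(1-\epsilon w_j)>1$. It therefore describes an enclosing simplex smaller than $\mathcal T_e$.

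*The case $N=2k-1$.* Let $U=\{1,\dots,k\}$ and $V=\{k+1,\dots,N\}$. Take the pixels
$$\alpha\mathbf e_i+(1-\alpha)\mathbf e_j,\qquad (i,j)\in(U\times V)\cup(V\times U), \tag{16}$$
$$\alpha\mathbf e_i+\frac{1-\alpha}{k-1}\,\mathbf 1_{U\setminus\{i\}},\qquad i\in U. \tag{17}$$
For $\alpha>1/2$, they span $\mathbb R^N$ and satisfy Assumption 2. Indeed, (17) serves $J=U$, while every other $k$-set meets both $U$ and $V$ and is served by (16).

Put $\mathbf u=\mathbf 1_U-\mathbf 1_V$ and $\lambda=1/(2k-2)$. Let $\mathbf Q_0$ have the rows
$$k\lambda\mathbf u,\qquad \mathbf e_1+\mathbf e_N-\lambda\mathbf u,\qquad \mathbf e_i-\lambda\mathbf u\ \ (2\le i\le k),\qquad \mathbf e_j\ \ (k<j<N).$$
These $N$ rows sum to $\mathbf 1$. At $\alpha=1/2$, the pixels (16) have $\mathbf u^T\mathbf s=0$. The pixels (17) have $\mathbf u^T\mathbf s=1$, and their entries on $U$ are at least $\lambda$. Hence $\mathbf Q_0\mathbf s\ge\mathbf 0$ for every pixel at $\alpha=1/2$.

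Use the first row to remove the terms $-\lambda\mathbf u$, and expand along the resulting unit rows. Only columns $1$ and $N$ remain, so
$$|\det\mathbf Q_0|=k\lambda\left|\det\begin{pmatrix}1&-1\\1&1\end{pmatrix}\right|=\frac k{k-1}>1.$$

The matrix $\mathbf Q_\epsilon=(1-\epsilon)\mathbf Q_0+\epsilon\mathbf 1\mathbf 1^T/N$ also has unit column sums. Its absolute determinant is $(1-\epsilon)^{N-1}k/(k-1)$, which exceeds $1$ for small $\epsilon>0$. It maps every pixel at $\alpha=1/2$ to a strictly positive vector, so it satisfies (3) for all $\alpha$ slightly above $1/2$. This completes part 3. ∎

*Proof of Proposition 1.* Use $\mathcal E(R,\alpha)$ with $|R|=k-1$. As $\alpha\downarrow1/2$, we have $\mathbf 1^T\mathbf w\to N-2k+2$ and $\|\mathbf w\|\to\sqrt N$. Thus (2) fails for $\alpha$ close to $1/2$. ∎

We close this section with a remark on the case $N=2k-1$. Klee [10] showed that the facet centroids of an MVES lie in the convex hull of the data. The true simplex passes this test for *all* data satisfying Assumption 2 with $N=2k-1$.

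To see this, split any $\mathbf y\in\mathcal K$ as in Step 1. Since $c=1$, we have $\mathbf 1^T\mathbf f\ge t$, and so $y_j\le t+\mathbf 1^T\mathbf d\le\mathbf 1^T\mathbf y$ for every $j$. By Farkas' lemma, each centroid $(\mathbf 1-\mathbf e_j)/(N-1)$ lies in the convex hull of the abundances. The centroid test therefore cannot detect the failure of (16)–(17).

## 5. NUMERICAL EVALUATIONS

The proof uses four explicit sums and no simulations. Direct evaluation of the two finite ones gives
$$\Phi_{11}(2,9)\approx0.02745,\qquad \Phi_{23}(2,9)\approx0.03219.$$

In the series for $G(\tau)$, the ratio of term $r+1$ to term $r$ is
$$\frac{\tau(1+1/r)^{r/2}}{\sqrt{r+1}}\le\tau\sqrt{\frac e{r+1}}.$$
For $\tau\le2$ and $r\ge25$, this ratio is below $0.65$. The term $r=25$ is below $0.645$, so all later terms sum to less than $1.2$.

At $\tau=2$, the terms with $r\le25$ sum to approximately $327.055$. Hence $G(2)<328.3$ and $e^{-9}G(2)<0.0406$.

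At $\tau=6/5$, those terms sum to approximately $10.322$, and the tail is below $1.2\cdot0.6^{26}$. Hence $G(6/5)<10.4$, whereas $e^{12/5}>11$.

## 6. CONCLUSIONS AND DISCUSSIONS

In the noiseless model, the two-mixture guarantee of [1] extends to majority-dominated pixels that mix almost half of all the endmembers, and it cannot extend beyond half. The order-$k$ assumption suffices for $N\ge2k+1$ and fails for $N\le2k-1$. It also suffices at $N=2k$ when $k\ge2600$.

We have not settled $N=2k$ for $3\le k<2600$. We expect the guarantee to hold there as well, and the constant $2600$ has not been optimized. It would also be interesting to know whether Theorem 1 yields noise bounds, since the analysis in [7] does not apply when the SSC fails.

## 7. REFERENCES

[1] W.-K. Ma, C.-H. Lin, W.-C. Li, and C.-Y. Chi, "When can the minimum volume enclosing simplex identify the endmembers correctly when there is no pure pixel?," in *Proc. IEEE WHISPERS*, 2015.

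[2] M. D. Craig, "Minimum-volume transforms for remotely sensed data," *IEEE Trans. Geosci. Remote Sens.*, vol. 32, no. 3, pp. 542–552, 1994.

[3] T.-H. Chan, C.-Y. Chi, Y.-M. Huang, and W.-K. Ma, "A convex analysis based minimum-volume enclosing simplex algorithm for hyperspectral unmixing," *IEEE Trans. Signal Process.*, vol. 57, no. 11, pp. 4418–4432, 2009.

[4] C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A. Ambikapathi, "Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no pure-pixel case," *IEEE Trans. Geosci. Remote Sens.*, vol. 53, no. 10, 2015.

[5] K. Huang, N. D. Sidiropoulos, and A. Swami, "Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition," *IEEE Trans. Signal Process.*, vol. 62, no. 1, 2014.

[6] X. Fu, W.-K. Ma, K. Huang, and N. D. Sidiropoulos, "Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain," *IEEE Trans. Signal Process.*, vol. 63, no. 9, 2015.

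[7] G. Barbarino, N. Gillis, and S. Saha, "Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition," arXiv:2511.04291, 2025.

[8] R. Ge and J. Zou, "Intersecting faces: Non-negative matrix factorization with new guarantees," in *Proc. ICML*, 2015.

[9] M. Abdolali and N. Gillis, "Simplex-structured matrix factorization: Sparsity-based identifiability and provably correct algorithms," *SIAM J. Math. Data Sci.*, vol. 3, no. 2, 2021.

[10] V. Klee, "Facet-centroids and volume minimization," *Studia Sci. Math. Hungar.*, vol. 21, pp. 143–147, 1986.

[11] I. Fredholm, "Sur une classe d'équations fonctionnelles," *Acta Math.*, vol. 27, pp. 365–390, 1903.

[12] G. Samorodnitsky and M. S. Taqqu, *Stable Non-Gaussian Random Processes*, Chapman & Hall, 1994.
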